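# A sharp threshold for monotone generalized reciprocity on large sparse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized reciprocity is the tendency to help others, whoever they are, after having been helped. We determine which large sparse networks can sustain it when a small random fraction of the population never helps. The setting is the deterministic repeated donation game with benefit $b$, cost $c$ and continuation probability $w>c/b$, in which help is spread evenly over the donor's neighbors. We consider all monotone rules, under which more help from others never leads to less help in return. A rule may have unlimited memory and may be tailored to the network, but it must leave no profitable deviation in steady state, wherever the defectors are.

For networks with a local limit on which the random walk has spectral radius $\rho$, the outcome is all or nothing. If $b/c\le 1/(w\rho)$, any positive density of defectors drives cooperation to zero as the network grows, under every such rule. If $b/c>1/(w\rho)$, suitable rules approach the highest level possible without defectors, as first the network grows and then the density of defectors tends to zero. These rules observe each neighbor separately. Fully anonymous rules have the same threshold, and they approach the same level when enough distinguishable kinds of help are available. The critical value of $wb/c$ is $d/(2\sqrt{d-1})$ on random $d$-regular graphs, $(m+1)/(2\sqrt m)$ on Barabási–Albert networks of mean degree $2m\ge4$, and $1$ on sparse Erdős–Rényi graphs.

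## 1 Introduction

A mechanism for cooperation must explain why individuals keep paying for benefits that go to others. For several mechanisms the explanation comes with a simple inequality [1]. Direct reciprocity, for instance, needs $b/c>1/w$. Generalized reciprocity asks much less of the individual, who only has to become more helpful after receiving help [2, 3]. Its weakness is that help cannot be withheld from one partner alone. A reaction to a defector also hurts innocent neighbors, who then react in turn.

Stojkoski's thesis [4], building on [5, 6], studies how network structure affects this mechanism. Individuals there adjust their help to their accumulated payoff, and the steady state is described as the most cooperative profile in which nobody is exploited. The individuals are assumed to follow the rule. This leaves open on which networks it is in their interest to do so, and whether a better rule could succeed where a given one fails.

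Incentives have been examined for particular rules. Van Doorn and Taborsky [7] relate the stability of anonymous tit-for-tat to the chance that help returns to the donor, and find that sparse and modular networks favor it. Masuda [8] derives the Nash condition for a linear rule and concludes from numerical work that it is unlikely to hold on large networks. Pal, Hilbe and Glynatsi [9] characterize the equilibria of a family of reactive rules in well-mixed populations. Such results do not say what other rules can achieve.

Work on repeated games covers general strategies. When there are no unconditional defectors, contagious punishment supports cooperation [10], and Wolitzky [11] characterizes the maximal level by a fixed-point equation. Elliott and Golub [12] show that a leading eigenvalue decides whether mutually beneficial help exists. Jackson, Rodriguez-Barraquer and Tan [13] study how to contain contagion when favors are bilateral. Closest to our question, Sugaya and Wolitzky [14] prove that a few unconditional defectors destroy cooperation in a large anonymous well-mixed population. Their argument rests on each individual having little influence on its partners, which need not be true on a sparse network. Geometric conditions have also been found for a one-shot coordination game [15].

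Here we treat the deterministic donation game of [4] on locally convergent networks with independently placed defectors. We optimize over all monotone rules that are stable in steady state. For $wb/c>1$, cooperation can survive in the large-network limit exactly when

$$
\frac bc>\frac1{w\rho}, \tag{1}
$$

where $\rho$ is the spectral radius of the random walk on the local limit [16]. Above the threshold, and in the limit of rare defectors, the maximal non-exploitative profile of [4] can be approached, with $wb$ in place of $b$. Our construction of this level uses either separate observation of the neighbors or a multiplex network. A positive level needs only an anonymous rule with one bit of memory.

Two ideas drive the proof. First, an individual can always act as if there were one more defector. Stability therefore forces the damage done by a defector to spread, and when (1) fails it spreads too widely for cooperation to survive. Second, when (1) holds, some finite groups can sustain help among themselves. However rare they are, they can be enlarged until together they support almost all feasible cooperation.

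The paper is organized as follows. Section 2 describes the model. Section 3 states and proves the results. Section 4 applies them to standard random graphs, and Section 5 discusses the assumptions and the remaining questions.

## 2 Model

### 2.1 Interaction structure

A population $\mathcal N$ of $N$ individuals occupies a simple undirected graph with adjacency matrix $A$ and degrees $d_i$. In round $t=0,1,\dots$, individual $i$ gives an amount of help $p_i(t)\in[0,1]$, which is divided equally among its neighbors. Put $M_{ij}=1/d_j$ if $A_{ij}=1$, and $M_{ij}=0$ otherwise. The payoff of $i$ is

$$
y_i(t)=b\,(Mp(t))_i-c\,p_i(t).
$$

This is the deterministic donation model of [4, Section 2.7]. Payoffs are discounted by $w\in(0,1)$, and throughout we assume

$$
\alpha:=wb/c>1 .
$$

Inequalities between vectors are coordinatewise, and $\langle x\rangle=N^{-1}\sum_i x_i$. The columns of $M$ sum to at most one, so $\langle Mx\rangle\le\langle x\rangle$ for $x\ge0$.

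Define

$$
T(x)=\min(\mathbf 1,\alpha Mx),\qquad p^*=\lim_{k\to\infty}T^k(\mathbf 1).
$$

The limit is decreasing and is a fixed point of $T$. It is the greatest $x\in[0,1]^{\mathcal N}$ with $x\le\alpha Mx$. Thus $p^*$ is the maximal non-exploitative profile of [4] at efficiency $\alpha$, and a fixed point of the kind used in [11]. On a regular graph $p^*=\mathbf 1$. The same definitions apply to infinite locally finite graphs.

### 2.2 Behavioral update mechanism

A *rule* $F$ prescribes the help of each individual as a function of the past help of the others:

$$
p_i(t)=F_{i,t}\big((p_j(s))_{j\ne i,\ s<t}\big).
$$

It is *monotone* if every $F_{i,t}$ is nondecreasing. It is *anonymous* if $F_{i,t}$ depends only on the totals $(Mp(s))_i$ that $i$ has received. The functions may differ between individuals and rounds, and may depend on the network.

Anonymous tit-for-tat, its generous variants and grim trigger are monotone. So is the state-based rule $p_i(t)=f_i(Y_i(t))$, $Y_i(t+1)=Y_i(t)+y_i(t)$ of [4], provided that $f_i$ and $Y\mapsto Y-cf_i(Y)$ are nondecreasing. For a logistic function of steepness $\kappa_i$, this means $c\kappa_i\le4$.

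### 2.3 Defectors and stability

A set $D\subseteq\mathcal N$ of unconditional defectors always gives zero, and everyone else follows $F$. The rule is fixed before $D$ is chosen. Write $p^D(t)$ for the resulting trajectory, and

$$
u^D(t)=(1-w)\sum_{s\ge t}w^{s-t}p^D(s)\in[0,1]^{\mathcal N}
$$

for its discounted average from round $t$.

Suppose that one individual $j\notin D$, the *mutant*, switches in round $t$ to an arbitrary sequence of actions, while the others keep their rules. Let $y'_j$ be its new payoff. Its *temptation* is its largest normalized gain,

$$
\tau_j^D(t)=\sup\ \frac{1-w}{c}\sum_{s\ge t}w^{s-t}\big(y_j'(s)-y_j^D(s)\big)\ \ge0 .
$$

For $j\in D$ we set $\tau^D_j=0$. The rule is *stable* if $\tau_j^D(t)\to0$ as $t\to\infty$, for all $D$ and $j$. This is a Nash condition on long-run behavior. Nothing is required during the transient, when individuals have not yet felt the effect of the defectors.

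Now let each individual be a defector independently with probability $\varepsilon\in(0,1)$. The *level of cooperation* and the *mean temptation* are

$$
C(F,\varepsilon)=\limsup_{t\to\infty}\mathbb E_D\langle u^D(t)\rangle,
\qquad
\bar\tau(F,\varepsilon)=\limsup_{t\to\infty}\mathbb E_D\langle \tau^D(t)\rangle .
$$

Stable rules have $\bar\tau=0$. Our upper bounds need only that $\bar\tau$ be small, so they are not driven by unlikely placements of the defectors.

### 2.4 Large networks

Let $B_R(i)$ be the ball of radius $R$ around $i$. Finite, possibly random, networks $\mathcal G_N$ *converge locally* to a random rooted graph $(\mathcal G,o)$, connected and locally finite, if for each $R$ the ball around a uniformly chosen individual converges in law to $B_R(o)$. Expected population averages of bounded functions of such balls then converge.

Every local limit obeys the *mass transport principle* [17, 18]: for each measurable, isomorphism-invariant $f\ge0$,

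$$
\mathbb E\sum_j f(\mathcal G,o,j)=\mathbb E\sum_j f(\mathcal G,j,o). \tag{2}
$$

We read $f(\mathcal G,i,j)$ as a mass sent from $i$ to $j$.

The *spectral radius* $\rho=\rho(\mathcal G)\le1$ is the $\ell^2$ operator norm of the symmetric matrix $S$ with entries $1/\sqrt{d_id_j}$ on edges and $0$ elsewhere. Equivalently, $\rho=\lim_k((M^{2k})_{oo})^{1/2k}$. It measures how fast the probability decays that a long chain of help ends at its source. A finite connected graph with an edge has $\rho=1$, and an isolated vertex has $\rho=0$.

## 3 Results

### 3.1 Phase transition

The first result holds on every finite network. It involves the local index

$$
h_i(k)=\alpha^{2k}\sum_j \big((M^k)_{ij}\big)^2 .
$$

On a regular graph this is $\alpha^{2k}$ times the probability that a random walk from $i$ is back at $i$ after $2k$ steps.

**Theorem 1 (Limit on cooperation).** *For every monotone rule $F$, every $\varepsilon\in(0,1)$, $k\ge1$ and $U\subseteq\mathcal N$,*

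$$
C(F,\varepsilon)\le\frac1N\sum_{i\notin U}T^k(\mathbf 1)_i+\Big(\frac1{4\varepsilon N}\sum_{i\in U}h_i(k)\Big)^{1/2}+k\alpha^k\,\bar\tau(F,\varepsilon). \tag{3}
$$

For large networks and rare defectors, this bound gives the exact answer.

**Theorem 2 (All or nothing).** *Let $\alpha>1$, let $\mathcal G_N$ converge locally to $(\mathcal G,o)$, and put*

$$
C^*=\mathbb E\big[\,p_o^*\,\mathbf 1\{\alpha\rho>1\}\big].
$$

*(i) For every $\varepsilon\in(0,1)$ and all monotone rules $F_N$ on $\mathcal G_N$ that are stable, or merely satisfy $\mathbb E\,\bar\tau(F_N,\varepsilon)\to0$,*

$$
\limsup_{N\to\infty}\mathbb E\,C(F_N,\varepsilon)\le C^*.
$$

*(ii) For every $\eta>0$ there are $\varepsilon_0>0$ and stable monotone rules $F_N$ such that*

$$
\liminf_{N\to\infty}\mathbb E\,C(F_N,\varepsilon)\ge C^*-\eta\qquad\text{for all }\varepsilon\le\varepsilon_0 .
$$

*In these rules an individual observes only the help given by each of its neighbors, and its number of internal states is bounded independently of $N$.*

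*Moreover, $C^*>0$ if and only if $\mathbb P(\alpha\rho>1)>0$.*

When $\rho$ is deterministic, the optimal level is therefore $0$ up to and including the threshold (1), and $\mathbb E\,p_o^*$ above it. On regular networks the two values are $0$ and $1$.

The third result dispenses with the recognition of neighbors. By a *multiplex network with $L$ dimensions* we mean that $L$ distinguishable kinds of help travel along the same edges. Individual $i$ gives amounts $p_i^{[l]}\ge0$ with total $p_i\le1$, and payoffs depend on the totals as before. Monotonicity is coordinatewise. An anonymous individual sees only how much of each kind it has received.

**Theorem 3 (Anonymous rules).** *Under the assumptions of Theorem 2, the following hold.*

*(i) If $C^*>0$, there are stable, monotone, anonymous rules $F_N$ with one kind of help and one bit of memory such that $\liminf_N\mathbb E\,C(F_N,\varepsilon)>0$ for every $\varepsilon\in(0,1)$.*

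*(ii) Theorems 1 and 2(i) hold with any number of dimensions. For every $\eta>0$ there is an $L$, independent of $N$, such that with $L$ dimensions the bound in Theorem 2(ii) is achieved by stable, monotone, anonymous rules with one bit of memory per dimension.*

### 3.2 Extinction of cooperation

The first lemma shows that the loss of help caused by additional defectors must propagate.

**Lemma 1.** *Let $F$ be monotone and $D\subseteq D'$. Then $\Delta(t)=u^D(t)-u^{D'}(t)$ satisfies*

$$
0\le\Delta(t)\le\alpha M\Delta(t+1)+\tau^D(t). \tag{4}
$$

*Proof.* Monotonicity and induction on $s$ give $p^D(s)\ge p^{D'}(s)$, so $\Delta\ge0$. For $j\in D$ we have $\Delta_j=0$, and (4) holds at $j$.

Let $j\notin D$. In the population with defectors $D$, let $j$ play $p_j^{D'}(s)$ in all rounds $s\ge t$, and call the resulting trajectory $p'$. We claim that $p'(s)\ge p^{D'}(s)$ for all $s$. This is clear for $j$ and for members of $D'$. Every other individual follows the same monotone rule in both trajectories, so the claim follows by induction on $s$.

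The mutant's normalized saving in cost is $\Delta_j(t)$. The help it receives in round $t$ is unchanged. In each later round $s$ it loses at most $(M(p^D(s)-p^{D'}(s)))_j$, by the claim. Its normalized loss in benefit is thus at most $\alpha(M\Delta(t+1))_j$. The saving minus the loss is at most $\tau_j^D(t)$. ∎

*Proof of Theorem 1.* Put $e^D(t)=\sum_{n<k}\alpha^nM^n\tau^D(t+n)$, so that

$$
\limsup_t\mathbb E_D\langle e^D(t)\rangle\le k\alpha^k\bar\tau .
$$

First take $D'=\mathcal N$ in Lemma 1. Since $u^D\le\mathbf 1$, this gives $u^D(t)\le T(u^D(t+1))+\tau^D(t)$. The map $T$ is monotone and satisfies $T(x+x')\le T(x)+\alpha Mx'$ for $x,x'\ge0$. Iterating,

$$
u^D(t)\le T^k(\mathbf 1)+e^D(t). \tag{5}
$$

Next take $D'=D\cup\{i\}$, for which $\Delta_i(t)=u_i^D(t)$. Write $f_j(D)=u_j^D(t+k)$ and $I_{ij}=\mathbb E_D[f_j(D)-f_j(D\cup\{i\})]$. Iterating (4) and taking expectations gives

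$$
\mathbb E_D\,u_i^D(t)\le\alpha^k\sum_j(M^k)_{ij}I_{ij}+\mathbb E_D\,e_i^D(t). \tag{6}
$$

We now use the standard fact that a bounded function cannot be strongly influenced by many independent variables, as in [14, 19]. The variables

$$
\chi_i=\frac{\varepsilon-\mathbf 1\{i\in D\}}{\sqrt{\varepsilon(1-\varepsilon)}}
$$

are orthonormal and have mean zero. The set $D\cup\{i\}$ has the law of $D$ conditioned on $i\in D$, so $\mathbb E_D[f_j\chi_i]=\sqrt{\varepsilon/(1-\varepsilon)}\,I_{ij}$. Bessel's inequality gives, for each $j$,

$$
\sum_iI_{ij}^2\le\frac{1-\varepsilon}{\varepsilon}\operatorname{Var}f_j\le\frac1{4\varepsilon}.
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{i\in U}\sum_j\alpha^k(M^k)_{ij}I_{ij}\le\Big(\sum_{i\in U}h_i(k)\Big)^{1/2}\Big(\frac N{4\varepsilon}\Big)^{1/2}.
$$

Sum (6) over $i\in U$ and the expectation of (5) over $i\notin U$. Dividing by $N$ and letting $t\to\infty$ gives (3). ∎

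The next lemma locates the networks on which the index vanishes, including those exactly at the threshold.

**Lemma 2.** *In a local limit, $h_o(k)\to0$ almost surely on the event $\{\alpha\rho\le1\}$.*

*Proof.* If $o$ is isolated, then $h_o(k)=0$. Otherwise $0<\rho<1$ on this event, so $\mathcal G$ is infinite. Since $(M^k)_{oj}=\sqrt{d_o/d_j}\,(S^k)_{oj}$,

$$
h_o(k)\le d_o\,\alpha^{2k}(S^{2k})_{oo}\le d_o\,\rho^{-2k}(S^{2k})_{oo}.
$$

By the spectral theorem, $\rho^{-2k}(S^{2k})_{jj}\to\Pi_{jj}$, where $\Pi$ is the orthogonal projection onto the eigenspaces of $\rho$ and $-\rho$.

If $f\ne0$ lies in either eigenspace, then $|f|$ maximizes the Rayleigh quotient of $S$. Hence $S|f|=\rho|f|$, and by connectedness $f$ vanishes nowhere. Each eigenspace therefore has dimension at most one, and $\sum_j\Pi_{jj}\le2$.

On the event considered, let every vertex send mass $\Pi_{jj}$ to each vertex $j$. The root sends at most $2$, and it receives infinite mass if $\Pi_{oo}>0$. By (2), $\Pi_{oo}=0$ almost surely on this event. ∎

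*Proof of Theorem 2(i).* Fix $k$ and $\eta>0$, and apply (3) with $U=\{i:h_i(k)\le\eta\}$. Both $h_i(k)$ and $T^k(\mathbf 1)_i$ are determined by $B_{k+1}(i)$. Local convergence gives

$$
\limsup_N\mathbb E\,C(F_N,\varepsilon)\le\mathbb E\big[T^k(\mathbf 1)_o\,\mathbf 1\{h_o(k)>\eta\}\big]+\sqrt{\eta/(4\varepsilon)} .
$$

By Lemma 2 and dominated convergence, the upper limit of the first term as $k\to\infty$ is at most $C^*$. Finally let $\eta\to0$. ∎

### 3.3 Self-sustaining groups

A *circle* is a nonzero vector $\phi\ge0$ with finite connected support such that

$$
\phi\le\alpha M\phi .
$$

Its *members* are the individuals in its support. If each member $j$ gives $\phi_j$, the help that $j$ gets from the circle is worth its contribution.

An *$L$-packing* is a family of circles, divided into layers $1,\dots,L$, with three properties:

1. The sum of all the circles is at most $\mathbf 1$.
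2. Two circles in the same layer have no common member and no edge between them.
3. Each circle has at most $L$ members and shares members with at most $L-1$ other circles.

We shall construct packings whose sum has average almost $C^*$. The first step enlarges given circles without exceeding anyone's capacity.

**Lemma 3.** *Suppose $x^0=\sum_v\phi^{v,0}\le\mathbf 1$, where $v$ ranges over a set of vertices and $\phi^{v,0}$ is a circle supported in $B_R(v)$. Then $x^n=T^n(x^0)$ is nondecreasing in $n$, and $x^n=\sum_v\phi^{v,n}$ for circles $\phi^{v,n}$ supported in $B_{R+n}(v)$.*

*Proof.* Suppose that $x^n\le\mathbf 1$ has such a decomposition. Summing over the circles gives $x^n\le\alpha Mx^n$, and hence $x^n\le x^{n+1}\le\alpha Mx^n$. Choose $\theta_i\in[0,1]$ with

$$
x_i^{n+1}=(1-\theta_i)x_i^n+\theta_i\,\alpha(Mx^n)_i ,
$$

and set

$$
\phi_i^{v,n+1}=(1-\theta_i)\phi_i^{v,n}+\theta_i\,\alpha(M\phi^{v,n})_i .
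$$

These vectors sum to $x^{n+1}$, and

$$
\phi^{v,n}\le\phi^{v,n+1}\le\alpha M\phi^{v,n}\le\alpha M\phi^{v,n+1}.
$$

Every new member is adjacent to an old one. So the support stays connected and its radius grows by at most one. ∎

The second step shows that this growth cannot stop short of $p^*$. The argument is a mass transport version of a classical uniqueness proof for sublinear equations [20].

**Lemma 4.** *Let $(\mathcal G,o)$ be a local limit. Let $x\ge0$ be a fixed point of $T$ assigned to $\mathcal G$ in a measurable way that respects isomorphisms and does not depend on the root. Then $x_o=p_o^*$ almost surely on the event $\Omega=\{x\not\equiv0\}$.*

*Proof.* On $\Omega$, the equation $x=T(x)$ and connectedness imply that $x$ is positive everywhere. Also $x\le p^*$. Consider the surpluses

$$
r=\alpha Mx-x=(\alpha Mx-\mathbf 1)_+,\qquad r^*=\alpha Mp^*-p^*=(\alpha Mp^*-\mathbf 1)_+ .
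$$

Then $r\le r^*$. If $r_o>0$ then $x_o=p_o^*=1$, so in all cases $p_o^*r_o=x_or_o$.

On $\Omega$, let $i$ send mass $\alpha x_ip_j^*/(d_id_j)$ to each neighbor $j$. The root sends $x_o(p_o^*+r_o^*)/d_o$ and receives $p_o^*(x_o+r_o)/d_o$. Both amounts are at most $\alpha$, so (2) gives

$$
\mathbb E\big[\mathbf 1_\Omega\,x_o(r_o^*-r_o)/d_o\big]=0 .
$$

Hence $r_o^*=r_o$ almost surely on $\Omega$. For $\delta=p^*-x\ge0$, this says that $\delta_o=\alpha(M\delta)_o$.

Now, again on $\Omega$, let $i$ send $\delta_i/d_i$ to each neighbor. By (2),

$$
\mathbb E[\mathbf 1_\Omega\,\delta_o]=\mathbb E[\mathbf 1_\Omega(M\delta)_o]=\alpha^{-1}\mathbb E[\mathbf 1_\Omega\,\delta_o].
$$

Since $\alpha>1$, this expectation is zero. ∎

**Lemma 5.** *Under the assumptions of Theorem 2, for every $\eta>0$ there are an $L$ and $L$-packings of $\mathcal G_N$ whose sums $x^{(N)}$ satisfy $\liminf_N\mathbb E\langle x^{(N)}\rangle\ge C^*-\eta$. Moreover, $p_o^*>0$ on the event $\{\alpha\rho>1\}$.*

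*Proof.* Fix $R\ge1$. The following construction applies both to $\mathcal G_N$ and to $\mathcal G$. Let $\rho_R(v)$ be the Perron eigenvalue of the submatrix of $M$ indexed by $B_R(v)$. This submatrix is similar to the corresponding submatrix of $S$, so in $\mathcal G$ we have $\rho_R(o)\uparrow\rho$ as $R\to\infty$.

For each $v$ with $\alpha\rho_R(v)\ge1$, let $\phi^{v,0}$ be the positive Perron vector, extended by zero and scaled so that

$$
\max_i\ \phi_i^{v,0}\,|B_R(i)|=1 .
$$

It is a circle. An individual $i$ belongs to at most $|B_R(i)|$ of these circles, so their sum $x^0$ is at most $\mathbf 1$.

Apply Lemma 3. In $\mathcal G$, the vectors $x^n$ increase to a fixed point of $T$, which is positive at $o$ whenever $\alpha\rho_R(o)\ge1$. This fixed point is at most $p^*$, which proves the last assertion. By Lemma 4,

$$
\lim_n\mathbb E\,x_o^n\ge\mathbb E\big[p_o^*\,\mathbf 1\{\alpha\rho_R(o)\ge1\}\big].
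$$

We can therefore choose $R$, and then $n$, so that $\mathbb E\,x_o^n\ge C^*-\eta/2$. Put $K=R+n$, and choose $L$ with $\mathbb P(|B_{3K+1}(o)|>L)\le\eta/2$.

In $\mathcal G_N$, keep the circles $\phi^{v,n}$ with $|B_{2K+1}(v)|\le L$. If two circles intersect or are adjacent, their centers are within distance $2K+1$. So each kept circle intersects or is adjacent to at most $L-1$ others, and greedy coloring divides the kept circles into the layers of an $L$-packing.

If $|B_{3K+1}(i)|\le L$, all circles through $i$ are kept. The sum of the packing at $i$ is thus at least $x_i^n\,\mathbf 1\{|B_{3K+1}(i)|\le L\}$. This is a bounded function of a ball of fixed radius around $i$, and local convergence completes the proof. ∎

### 3.4 Maximal cooperation

It remains to enforce a packing. An individual belongs to many circles but chooses only one number, so its neighbors cannot see which contribution it has withheld. If they abandoned every circle shared with it, the damage could spread without limit. We avoid this by always attributing a shortfall to the highest layers first.

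**Lemma 6.** *For every $L$-packing with sum $x$, there is a stable monotone rule $F$ with*

$$
C(F,\varepsilon)\ge(1-\varepsilon)^{L^{L+1}}\langle x\rangle\qquad\text{for all }\varepsilon\in(0,1).
$$

*Each individual has at most $L+1$ states and observes only its neighbors.*

*Proof.* **The rule.** Let $g^l$ be the sum of the circles in layer $l$. Define the quotas $Q^l=g^1+\dots+g^l$, with $Q^0=0$. A member $j$ of a circle in layer $l$ is *in default* in that circle in round $s$ if $p_j(s)<Q_j^l$. Its neighbors in that circle then register an *alarm* in layer $l$.

Let $\sigma_i(t)$ be the largest $\sigma\in\{0,\dots,L\}$ such that $i$ has registered no alarm in layers $1,\dots,\sigma$ before round $t$. The rule is

$$
p_i(t)=Q_i^{\sigma_i(t)} .
$$

More help from others produces fewer alarms, so the rule is monotone. States never increase.

**Steady state.** Fix $D$. The states are constant from some round $t_0$ on. A defector is in default in all its circles. Any other member $j$ of a circle in layer $l$ is in default exactly when $\sigma_j<l$, because $g_j^l>0$. Default is therefore permanent, and it passes to neighbors within the circle in one round.

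Circles are connected, so from round $t_0$ on each circle is either *alive*, with no member in default, or *dead*, with all members in default. The steady state $p^D$ is the sum of the living circles.

**Stability.** Let $j\notin D$ deviate from round $t\ge t_0$, and let $p'$ be the new trajectory. In the sums below, $\phi$ runs over the circles through $j$ that are alive in the steady state. Let $t_\phi\ge t$ be the first round in which the mutant is in default in $\phi$, with $t_\phi=\infty$ if there is none.

In round $s\ge t$, the mutant meets the quota of the highest of these circles with $t_\phi>s$, if there is one. Hence

$$
p_j^D-p_j'(s)\le\sum_\phi\phi_j\,\mathbf 1\{s\ge t_\phi\}.
$$

After round $t_\phi$, each neighbor of $j$ in $\phi$ has a state below the layer of $\phi$. Since no state increases, every neighbor $i$ of $j$ satisfies

$$
p_i^D-p_i'(s)\ge\sum_\phi\phi_i\,\mathbf 1\{s>t_\phi\}.
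$$

The normalized gain of the mutant is therefore at most

$$
\sum_\phi w^{t_\phi-t}\big(\phi_j-\alpha(M\phi)_j\big)\le0 . \tag{7}
$$

Thus $\tau^D(t)=0$ for all $t\ge t_0$.

**Containment.** Suppose that a circle $\phi$ in layer $l$ has no defector but dies. Consider a member $i$ that is among the first to default in $\phi$. It must have registered an earlier alarm in some layer $l'\le l$. An alarm in layer $l$ would require an earlier default in $\phi$, so $l'<l$. Hence $\phi$ shares the member $i$ with a dead circle in a lower layer.

It follows that $\phi$ survives unless a defector belongs to a circle reachable from $\phi$ by a chain of intersecting circles in strictly decreasing layers. Counting $\phi$ itself, there are at most $\sum_{n<L}(L-1)^n\le L^L$ such circles. Together they have at most $L^{L+1}$ members. So $\phi$ survives with probability at least $(1-\varepsilon)^{L^{L+1}}$, and summing over the circles gives the bound. ∎

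*Proof of the rest of Theorem 2.* Apply Lemma 6 to the packings given by Lemma 5 with $\eta/2$ in place of $\eta$. Choose $\varepsilon_0$ so that $(1-\varepsilon_0)^{L^{L+1}}\ge1-\eta/2$. This proves (ii). The criterion for $C^*>0$ follows from the last assertion of Lemma 5. ∎

### 3.5 Anonymity and the role of multiplex structure

*Proof of Theorem 3.* Let $g$ be the sum of one layer of an $L$-packing with total sum $x$. Consider the following rule:

> Give $g_i$ as long as the total help received in every earlier round was at least $(Mg)_i$. Otherwise give nothing.

It is monotone and anonymous, and it uses one bit of memory. Circles in a layer are not adjacent, so a circle without defectors gives its full amounts forever. If one member gives less than its amount while nobody gives more than theirs, its neighbors in the circle stop in the next round. A circle with a defector therefore dies.

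In steady state, no mutant can induce anyone to give more. A mutant outside the living circles has no cost to save. A mutant $j$ in a living circle $\phi$ saves at most $\phi_j$ per round from its first shortfall on, and it loses $(M\phi)_j$ in every later round. Its gain is nonpositive, as in (7). So the rule is stable, and its level is at least $(1-\varepsilon)^L\langle g\rangle$.

For (i), take the packings of Lemma 5 with $\eta=C^*/2$, and use a layer with $\langle g\rangle\ge\langle x\rangle/L$.

For (ii), run this rule in dimension $l$ with $g=g^l$, for $l=1,\dots,L$. Total help is at most $x\le\mathbf 1$. A mutant's gain is a sum of nonpositive gains over the dimensions, so the rule is stable. Its level is at least $(1-\varepsilon)^L\langle x\rangle$, and Lemma 5 gives the required bound.

Finally, Lemma 1 holds for the totals in any number of dimensions. The mutant copies its vector of actions from the trajectory with defectors $D'$, and the comparison is made in each coordinate. Theorems 1 and 2(i) use the rule only through that lemma. ∎

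## 4 Examples

### 4.1 Random graphs

**Corollary 1.** *Let $\alpha>1$. For each family below, $C^*=0$ if $\alpha\le\alpha_c$, and $C^*=\mathbb E\,p_o^*>0$ if $\alpha>\alpha_c$.*

| Network | $\alpha_c$ |
|---|---|
| Periodic cubic lattice of fixed dimension | $1$ |
| Erdős–Rényi (ER), fixed positive mean degree | $1$ |
| Barabási–Albert (BA), $m\ge2$ distinct links per new vertex | $(m+1)/(2\sqrt m)$ |
| Random regular (RR), degree $d\ge3$ | $d/(2\sqrt{d-1})$ |
| Uniform random graph with a fixed bounded degree distribution and smallest degree $d\ge3$ | $d/(2\sqrt{d-1})$ |

*Proof.* We compute $\rho$ by standard test-function and weight arguments, starting from

$$
\rho=\sup_f\frac{\sum_{\text{edges }\{u,v\}}2f_uf_v}{\sum_vd_vf_v^2}, \tag{8}
$$

where $f\ne0$ has finite support. For lattices, indicators of large boxes give $\rho=1$. The BA limit is the Pólya-point tree [21], and the other limits are Galton–Watson trees [22]. Put $\lambda_q=2\sqrt q/(q+1)$.

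*Lower bounds.* Suppose that $\mathcal G$ contains a complete $q$-ary tree of depth $R$ whose vertices all have degree $q+1$ in $\mathcal G$. Taking $f=q^{-n/2}$ on its $n$-th generation gives $\rho\ge\lambda_qR/(R+1)$.

An infinite Galton–Watson tree in which having $q$ children has positive probability almost surely contains such trees of every depth. We use $q=d-1$ for the last two rows and $q=1$ for ER. Finite ER components also have $\rho=1$, except for isolated vertices, where $p_o^*=0$.

In the Pólya-point tree, each vertex has a position $\xi\in(0,1)$. The root, and each vertex older than its parent, has $m$ older children. A vertex younger than its parent has $m-1$ older children. Their positions are independent and uniform on $(0,\xi)$. Younger children form a Poisson process on $(\xi,1)$ of intensity $\Gamma/\xi$, where $\Gamma$ is an independent gamma variable of shape $m$ or $m+1$ and unit scale.

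Follow first older children from the root. Positions along this ray tend to zero. Given the ray, consider the following event at each of its vertices with $\xi<1/2$:

- The vertex has a younger child with position in $(1/2,1)$.
- The first older child of that child starts an $m$-ary tree of older descendants, of depth $R$, whose positions all exceed $1/4$.
- No vertex of this $m$-ary tree has a younger child.

These events are conditionally independent, and their probabilities are bounded below by a positive constant depending only on $m$ and $R$. One of them occurs almost surely. Hence $\rho\ge\lambda_m$.

*Upper bounds.* On the edge from a parent $u$ to a child $v$, use $2f_uf_v\le a_vf_u^2+f_v^2/a_v$. By (8), we get $\rho\le\lambda$ if the total coefficient of each $f_v^2$ is at most $\lambda d_v$.

For the last two rows take $a_v=1/\sqrt{d-1}\le\lambda_{d-1}$. The coefficient of $f_v^2$ is at most

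$$
2\sqrt{d-1}+\frac{d_v-d}{\sqrt{d-1}}\le\lambda_{d-1}d_v .
$$

For BA take $a_v=1/\sqrt m$ for older children and $a_v=\lambda_m$ for younger children. Each younger child adds $\lambda_m$ to its parent's coefficient and $1$ to its parent's degree, so it can be ignored. The remaining conditions are:

- at the root, $\sqrt m\le\lambda_mm$;
- at a vertex older than its parent, $2\sqrt m\le\lambda_m(m+1)$;
- at a vertex younger than its parent, $1/\lambda_m+(m-1)/\sqrt m\le\lambda_mm$.

The first follows from $m\ge1$, the second is an equality, and the third is equivalent to $(m-1)^2\ge0$. ∎

At mean degree $8$, the thresholds are $1$ for ER, $1.25$ for BA and about $1.51$ for RR. The last row shows that an arbitrarily small positive fraction of poorly connected individuals sets the threshold for the whole population. Their rare clusters supply the initial circles, which Lemma 3 then extends to almost everyone. The RR graph is the least favorable of all $d$-regular networks, because every $d$-regular graph has at least as many closed walks from a vertex as the $d$-regular tree.

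### 4.2 Finite expanders

On well-connected networks, a vanishing fraction of defectors is enough to cause the collapse.

**Corollary 2.** *Suppose that the network is regular and that all eigenvalues of $M$ but one have modulus at most $\lambda$, where $0<\lambda<1/\alpha$. Put $\gamma=\log\alpha/\log(1/\lambda)<1$. Then every stable monotone rule satisfies*

$$
C(F,\varepsilon)\le\alpha\sqrt{\frac{N^\gamma}{2\varepsilon N}} .
$$

*Proof.* Here $\langle h(k)\rangle=\alpha^{2k}N^{-1}\operatorname{tr}M^{2k}\le\alpha^{2k}(N^{-1}+\lambda^{2k})$. For $k=\lceil\log N/(2\log(1/\lambda))\rceil$, this is at most $2\alpha^2N^{\gamma-1}$. Apply Theorem 1 with $U=\mathcal N$. ∎

Cooperation thus disappears once the expected number of defectors is much larger than $N^\gamma$.

## 5 Conclusion

In the model studied here, the largest stable level of monotone generalized reciprocity on a large sparse network with rare defectors is determined by two quantities. The spectral radius $\rho$ decides whether cooperation is possible. When it is, the non-exploitation constraint of [4] decides how much. Compared with direct reciprocity, the inability to direct help raises the critical benefit-to-cost ratio by exactly the factor $1/\rho$.

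The threshold depends on the order of the limits and on monotonicity. On a fixed connected network, $p^*$ is itself a circle, so its level is approached as $\varepsilon\to0$ for every $\alpha>1$. For the role of monotonicity, consider the complete graph. Let each non-defector give $1$ in round $0$ and record the amount $r$ that it receives. If $\alpha r\ge1$, let it keep giving $1$ until its receipts first fall below $r$; otherwise let it stop. This rule is stable and almost fully cooperative for small $\varepsilon$. It is not monotone, since a worse start makes it more lenient, and it rewards posing as a defector in round $0$.

Several questions remain open. The density $\varepsilon_0$ given by our construction is very small, and we have not determined the optimal level above the threshold at a fixed density. For anonymous rules with a single kind of help, we have found the threshold but not the optimal level. We have not treated noisy encounters or nonlinear payoffs. Finally, our rules are designed for the network, and it remains to be seen whether selection or learning can find them.
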